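# Convex Combinations of Gaussians in High Dimension; Dimension-Free Approximation and Estimation Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many Gaussian components are needed to approximate a density on $\mathbb R^d$ proportional to $\Psi(u)\gamma$. Here $\gamma$ is the normal density, $u$ is a sigmoidal network or Barron function of norm $B$, and $\Psi$ is a positive output function. For $\Psi=\exp$, we prove that $n$ components give Kullback-Leibler error $Ce^{CB}/n$ in every dimension, and that maximum likelihood on $N$ observations has squared Hellinger risk $O(\sqrt{d/N}\log N)$. Radial and product Gaussian kernels need exponentially many components in $d$. For general $\Psi$, we show that the best dimension-free exponent of $n$ has order $\min\{1,\rho/B\}^2$, where $\rho$ is the distance to the nearest complex singularity of $\Psi$. In particular, the rate $1/n$ holds for all $B$ exactly when $\Psi$ is entire.

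## 1 Introduction

Barron [1] showed that a network with $n$ sigmoidal units approximates every function in a large, explicitly described class with squared error $O(1/n)$, whatever the dimension. Zeevi and Meir [17] sought a counterpart for convex combinations of densities. Their risk bound has the form $\varepsilon+C/n+O(nd/N)$. The term $\varepsilon$ comes from smoothing the target, and $C$ grows as $\varepsilon$ decreases. They point out that $C$ may be exponential in $d$ (their Remark 4.5). They also describe a competing model, the normalized exponential of a network, to which Barron's theorem applies directly. This leaves a basic question. Can a mixture, whose weights must be positive, match such a model at a cost independent of the dimension?

Later work has mostly followed two lines. In the first, the target or the benchmark is itself an infinite mixture; see Li and Barron [8], Rakhlin et al. [14], Genovese and Wasserman [5], and Ma et al. [9]. The last of these papers also notes the difficulty of lower bounds when the component variances are free. In the second line, the target belongs to a smoothness class; see Kruijer et al. [7], Maugis-Rabusseau and Michel [11], Shen et al. [15], and Nguyen et al. [13]. The multivariate exponents then deteriorate with $d$. The closest high-dimensional result is Eldan's decomposition of measures of low gradient complexity [4]. It controls transport distances on a scale small compared with the dimension, and does not give convergent approximations of the density.

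We answer the question for Gaussian components. Mixtures do reach the rate $1/n$ on exponentiated networks, with no $\varepsilon$ and no dependence on $d$. They need freely oriented covariances to do so. The answer also depends sharply on the output function. If the exponential is replaced by the logistic function, the rate falls to $n^{-\Theta(1/B^2)}$. If the output function is not analytic, there is no polynomial rate for large $B$.

The upper bounds use positive Bernstein expansions, an idea from the theory of Bernoulli factories (Keane and O'Brien [6]). Nacu and Peres [12] showed that analyticity characterizes fast simulation in that setting. The new ingredients here are a decomposition by which one network factor costs only a constant in Gaussian approximation, and a converse valid for arbitrary means and covariances.

Section 2 fixes the setting and Section 3 develops the tools. Section 4 states the approximation theorems, Section 5 treats estimation, and Section 6 lists what remains open. The longer proofs are in the Appendix.

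## 2 Definitions, Notation and Statement of the Problem

Let $\gamma$ denote the standard normal density, or measure, on $\mathbb R^d$. Let $\|\cdot\|$ be the norm of $L_2(\gamma)$. On the line, $\phi_\sigma$ is the $N(0,\sigma^2)$ density and $\Phi$ is the standard normal distribution function. We use
$$D(f\|g)=\int f\log\frac fg,\qquad d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2,\qquad d_1(f,g)=\int|f-g|,$$
together with the inequalities $d_H^2\le D$ and $d_H^2\le d_1\le2d_H$. The letters $c,C$ denote positive universal constants that may change from line to line.

A *profile* is a function $\psi:\mathbb R\to[-1,1]$ with total variation at most 2 on each interval of length one. A *unit* is a function $\psi(\langle w,x\rangle)$ with $|w|=1$. Define
$$\mathcal U_B=\Big\{B\int s\,dP(s)\ :\ P\text{ a probability measure on a measurable family of units}\Big\}.\tag{1}$$
Two familiar classes lie in $\mathcal U_B$.

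- **Sigmoidal networks.** These are the sums $a_0+\sum_i a_i\psi_i(\langle w_i,x\rangle+b_i)$ with monotone $\psi_i:\mathbb R\to[-1,1]$ and $\sum_{i\ge0}|a_i|\le B$. The width and the inner weights are unrestricted.
- **Barron functions.** These are the real functions $\int e^{i\langle\omega,x\rangle}d\nu(\omega)$ with $\int(1+|\omega|)\,d|\nu|\le B$. They belong to $\mathcal U_B$ because $\cos(\langle\omega,x\rangle+b)/(1+|\omega|)$ is a unit.

For a continuous $\Psi:\mathbb R\to(0,\infty)$, the *target class* is
$$\mathcal F(\Psi,B)=\Big\{\frac{\Psi(u)\gamma}{\int\Psi(u)\gamma}\ :\ d\ge1,\ u\in\mathcal U_B\Big\}.\tag{2}$$
It contains densities of all dimensions. The *approximation class* $\mathcal G_n$ consists of convex combinations of at most $n$ Gaussian densities, with arbitrary means and covariances, in the dimension of the target.

Our aim is to determine the dimension-free exponent
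$$\alpha(\Psi,B)=\sup\Big\{a\in[0,1]\ :\ \sup_{f\in\mathcal F(\Psi,B)}\ \inf_{g\in\mathcal G_n}d_H^2(f,g)=O(n^{-a})\Big\}.\tag{3}$$
Write $\rho(b)$ for the infimum, over $|t|\le b$, of the radius of convergence of $\Psi$ at $t$. We set $\rho(b)=0$ if $\Psi$ is not real analytic at some such $t$.

## 3 Preliminaries

We first quote the sampling lemma used in both [1] and [17].

**Lemma 3.1 (Maurey; see [1])** *Let $q$ lie in the closed convex hull of a subset of a Hilbert space whose elements have norm at most $V$. Then the distance from $q$ to the convex combinations of $n$ such elements is at most $V/\sqrt n$.*

An *atom* is a function $K(x)=\exp(-\frac12x^TQx+\langle b,x\rangle+b_0)$ with $Q$ positive semidefinite. Its *rank* is the rank of $Q$. The function $K\gamma$ is a multiple of a Gaussian density with precision matrix $I+Q$. Let $\mathcal C_r$ be the closed convex hull in $L_2(\gamma)$ of the atoms with rank at most $r$ and norm at most one. It contains the constants 0 and 1.

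**Lemma 3.2** *There are universal constants $A,C\ge1$ such that, for $d=1$, every profile satisfies $A+\psi\in C\,\mathcal C_1$.*

**Proof:** For $\tau\le1$, direct calculation gives $\|\phi_\tau(\cdot-a)\|\le C\tau^{-1/2}e^{-a^2/6}$. Hence, if $k\ge0$ has integral at most $m$ on every interval of length one, then
$$k*\phi_\tau\in Cm\,\tau^{-1/2}\,\mathcal C_1.\tag{4}$$

We resolve a jump using Gaussians with mean $\mu$ and variance $\mu^3$. For $0<\mu\le1$ put
$$\tau=\sqrt{\mu^3/2},\qquad k_\mu(t)=\phi_\tau(t-\mu)\Big(1+\frac{3(t-\mu)}\mu\Big).$$
Then
$$-\frac{\partial}{\partial\mu}\Phi\Big(\frac{t-\mu}{\mu^{3/2}}\Big)=\phi_{\mu^{3/2}}(t-\mu)\Big(1+\frac{3(t-\mu)}{2\mu}\Big)=(k_\mu*\phi_\tau)(t).$$
Integrating gives, for $t\ne0$,
$$J(t):=1\{t>0\}-\Phi(t-1)=\int_0^1(k_\mu*\phi_\tau)(t)\,d\mu.\tag{5}$$
We have $\int|k_\mu|\le4$. Moreover, $k_\mu(t)$ is negative only when $y=\mu-t>\mu/3$, and there its modulus is at most $C\mu^{-5/2}e^{-1/(18\mu)}ye^{-y^2/2}$. Thus $k_\mu(t)\ge-Ce^{-|t|}$, uniformly in $\mu$.

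Let $\psi=\psi_+-\psi_-$ be the Jordan decomposition into nondecreasing functions, and write $\check J(t)=J(-t)$. Almost everywhere,
$$\psi=k_0*\phi_1+J*d\psi_++\check J*d\psi_-,\qquad k_0(t)=\psi_+(t-1)-\psi_-(t+1),$$
and $|k_0|\le5$. Set $\tilde k_\mu=k_\mu*d\psi_++\check k_\mu*d\psi_-$. The bounds on $k_\mu$ and on the local variation of $\psi$ give $\tilde k_\mu\ge-C_1$ for a universal $C_1$. They also give $\int_I|\tilde k_\mu|\le C$ on every unit interval $I$. By (5) and Fubini's theorem,
$$5+C_1+\psi=(5+k_0)*\phi_1+\int_0^1(C_1+\tilde k_\mu)*\phi_\tau\,d\mu .$$
All the mixing functions on the right are nonnegative. Apply (4) and use $\int_0^1\mu^{-3/4}d\mu<\infty$. □

The constant $A$ is fixed from now on. The next lemma removes the dimension.

**Lemma 3.3** *There is a universal $\Lambda\ge e$ with the following property. If $u\in\mathcal U_B$ and $p=u/(AB)$, then $(1\pm p)\,\mathcal C_r\subset\Lambda\,\mathcal C_{r+1}$ for all $r$ and $d$.*

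**Proof:** Let $K$ be an atom of rank at most $r$ and norm one, and let $s=\psi(\langle w,x\rangle)$ be a unit. The probability density $K^2\gamma$ is Gaussian with covariance at most $I$. Under it, $\langle w,x\rangle$ has a law $N(a,\sigma^2)$ with $0<\sigma\le1$. Therefore
$$q\longmapsto K(x)\,q\big((\langle w,x\rangle-a)/\sigma\big)$$
is a linear isometry from the one-dimensional $L_2(\gamma)$ into the $d$-dimensional one. It sends atoms to atoms of rank at most $r+1$.

Since $\psi(a+\sigma\,\cdot)$ is a profile, Lemma 3.2 gives $K(A\pm s)\in C\,\mathcal C_{r+1}$. Now average over $s$. Finally pass to the closed convex hull in $K$, using that multiplication by $1\pm p$ is bounded on $L_2(\gamma)$. □

The *Bernstein coefficients of degree $T$* of a polynomial $P$ are the numbers $b_j$ in
$$P(p)=\sum_{j=0}^Tb_j\binom Tj2^{-T}(1+p)^j(1-p)^{T-j}.$$
Iterating Lemma 3.3 gives the following.

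**Corollary 3.1** *If $0\le b_j\le b$ for all $j$, then $P(u/(AB))\in b\Lambda^T\mathcal C_T$ for every $u\in\mathcal U_B$.*

**Lemma 3.4** *Let $f\propto h\gamma$ with $h\ge\eta>0$. Suppose that $\|h-\eta-q\|\le\delta$ for some $q\in V\mathcal C_r$. Then for each $n\ge2$ there is $g\in\mathcal G_n$ with*
$$D(f\|g)\le\eta^{-2}\big(\delta+2V/\sqrt n\big)^2.$$
*Its precision matrices are $I+Q_i$, with $Q_i\succeq0$ of rank at most $r$. One component is $\gamma$, with weight at least $\eta/(\eta+V)$.*

**Proof:** Lemma 3.1 gives a sum $q'$ of at most $n-1$ atoms with $\|q'\|\le V$ and $\|q-q'\|\le2V/\sqrt n$. Put $h'=\eta+q'$, $Z=\int h\gamma$, $Z'=\int h'\gamma$ and $g=h'\gamma/Z'$. Since $Z\log(Z/Z')-Z+Z'\ge0$,
$$Z\,D(f\|g)\le\int\Big(h\log\frac h{h'}-h+h'\Big)\gamma\le\int\frac{(h-h')^2}{h'}\,\gamma .$$
Both $Z$ and $h'$ are at least $\eta$, and $Z'\le\eta+V$. □

The last two lemmas are used for the lower bounds.

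**Lemma 3.5** *Let $f\le M\gamma$ and $g\in\mathcal G_n$. Consider the components of $g$ that give probability at least $\kappa$ to some set of $\gamma$-measure at most $\zeta$. Their total weight is at most $\frac2\kappa\big(Mn\zeta+d_H^2(f,g)\big)$.*

**Proof:** Let $E$ be the union of these sets and $W$ the total weight. Then $\kappa W\le\int_Eg\le2\int_Ef+2d_H^2(f,g)$. □

For $L\ge4$, call a Gaussian *$L$-extreme* if its mean has length greater than $L$, or if its covariance has an eigenvalue outside $[L^{-2},L^2]$. Such a Gaussian gives probability at least $1/2$ to a slab of width $2/L$ or to a set $\{|\langle w,x\rangle|\ge L/2\}$ with $|w|=1$. Lemma 3.5 therefore applies with $\kappa=1/2$ and $\zeta=1/L$.

For even $d$, call a Gaussian vector in $\mathbb R^d$ *thin* if more than $d/2$ eigenvalues of its covariance are below $1/4$.

**Lemma 3.6** *There is a universal $c_0>0$ such that the following hold for a Gaussian vector $X$.*

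*(i) If $X$ is thin, then with probability at least $1/2$ the vector $X-\mathrm EX$ lies in a set all of whose translates have $\gamma$-measure at most $e^{-c_0d}$.*

*(ii) Otherwise, $|X|^2$ is distributed as $\frac14\chi^2_{d/2}$ plus an independent random variable.*

**Proof:** (i) Let $\Pi$ project onto $k=d/2$ eigenvectors with small eigenvalues. By Markov's inequality, $|\Pi(X-\mathrm EX)|^2\le k/2$ with probability at least $1/2$. Every translate of this cylinder has $\gamma$-measure at most $\mathbb P(\chi_k^2\le k/2)\le e^{-c_0d}$.

(ii) Diagonalize the covariance. The square of a coordinate $N(b,\lambda)$ has Laplace transform
$$\frac{e^{-b^2s/(1+2\lambda s)}}{\sqrt{1+2\lambda s}}=\frac1{\sqrt{1+s/2}}\exp\Big\{-\int_0^\infty(1-e^{-sy})\Big(\frac{e^{-y/(2\lambda)}-e^{-2y}}{2y}+\frac{b^2e^{-y/(2\lambda)}}{4\lambda^2}\Big)dy\Big\}.$$
The first factor on the right is the transform of $\frac14\chi_1^2$. When $\lambda\ge1/4$, the second is the transform of a compound Poisson law. Apply this to $d/2$ coordinates. □

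## 4 Main Results

We begin with the exponentiated network.

**Theorem 4.1 (Approximation bound)** *For every $d\ge1$, $f\in\mathcal F(\exp,B)$ and $n\ge2$, there is $g\in\mathcal G_n$ such that*
$$D(f\|g)\le\frac{Ce^{CB}}n.\tag{6}$$
*Each precision matrix is the identity plus a positive semidefinite matrix of rank at most $\lceil\log_2n\rceil$.*

**Proof:** With $p=u/(AB)$ we have $f\propto h\gamma$, where
$$h=e^{u+AB}=1+\sum_{k\ge1}\frac{(AB)^k}{k!}(1+p)^k\ge1 .$$
Let $r=\lceil\log_2n\rceil$. By Lemma 3.3, the terms with $1\le k\le r$ sum to an element of $e^{\Lambda AB}\mathcal C_r$. The remaining terms sum to at most $2^{-r}e^{4AB}$. Apply Lemma 3.4 with $\eta=1$. □

The exponential constant, the rate, and the use of oriented covariances are each needed.

**Theorem 4.2 (Sharpness)**

*(a) For $B\ge1$, some $f\in\mathcal F(\exp,B)$ has $d_H^2(f,g)\ge1$ for all $g\in\mathcal G_n$ with $n\le e^{cB}/4$.*

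*(b) For $n\ge2$, some $f\in\mathcal F(\exp,1)$ has $d_H^2(f,g)\ge c/(n\log^5n)$ for all $g\in\mathcal G_n$.*

*(c) For all large $d$, some $f\in\mathcal F(\exp,1)$ on $\mathbb R^d$ has $d_H^2(f,g)\ge c$ for every mixture $g$ of at most $e^{cd}$ Gaussians with diagonal covariances.*

The central result covers every output function.

**Theorem 4.3 (The dimension-free exponent)** *For every continuous $\Psi>0$ and every $B>0$,*
$$c\,\min\Big\{1,\frac{\rho(AB)}B\Big\}^2\ \le\ \alpha(\Psi,B)\ \le\ C\Big(\frac{\rho(B/2)}B\Big)^2.\tag{7}$$
*The rate on the left is also attained in Kullback-Leibler divergence. If $\rho(AB)\ge CB$, that divergence is $O(1/n)$ uniformly over $\mathcal F(\Psi,B)$.*

**Corollary 4.1**

*(i) The rate $1/n$ holds for every $B$ if and only if $\Psi$ extends to an entire function.*

*(ii) A polynomial rate holds for every $B$ if and only if $\Psi$ is real analytic.*

*(iii) For $\Psi(t)=1/(1+e^{-t})$ and for $\Psi(t)=\log(1+e^t)$, we have $cB^{-2}\le\alpha(\Psi,B)\le CB^{-2}$ for all $B\ge1$.*

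**Proof:** If $\alpha=1$ for all $B$, then (7) makes $\Psi$ real analytic with infinite radius of convergence at 0. The other implications in (i) and (ii) follow directly from the theorem. In (iii), $\rho(b)=\pi$ for all $b$. □

Finally, we let the ratio $f/\gamma$ itself be a network. This case shows the role of a positive lower bound on the target, which is assumed throughout [17].

**Theorem 4.4 (The lower bound $\eta$)** *Let $f=h\gamma$ be a density with $h\in\mathcal U_B$, and let $n\ge2$.*

*(a) If $h\ge\eta>0$, then $\inf_{g\in\mathcal G_n}D(f\|g)\le C(B/\eta)^2\,n^{-c\eta^2/B^2}$.*

*(b) In all cases, $\inf_{g\in\mathcal G_n}d_1(f,g)\le CB/\sqrt{\log n}$.*

*(c) For $B=8$ and each $n$, some such $f$ has $\inf_{g\in\mathcal G_n}d_1(f,g)\ge c/\log n$.*

Theorems 4.2–4.4 are proved in Appendix A.

**Remark 4.1** Theorem 4.2(c) covers the Gaussian versions of both kernels proposed in [17], radial and product. For these kernels, the exponential dependence on $d$ suspected there is unavoidable.

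**Remark 4.2** The reference density $\gamma$ takes the place of the compact domain in [17]. Such a change is needed, since the proof of Theorem 4.2(a) shows that even the uniform density on a cube requires exponentially many Gaussians. Other normal reference densities are handled by an affine change of variables.

**Remark 4.3** The slow rate in Theorem 4.4(c) is caused by positivity alone. Lemma 3.3 gives $h+AB\in\Lambda AB\,\mathcal C_1$. Allowing one negative weight, on the component $\gamma$, would therefore give $L_1$ error $CB/\sqrt n$.

## 5 Learning Algorithm

The rank bound in Theorem 4.1 keeps the number of parameters per component nearly linear in $d$. Let $\mathcal G_{n,N}$ consist of the mixtures of $n$ Gaussians
$$N\big(\mu_i,(I+W_iW_i^T)^{-1}\big),\qquad W_i\in\mathbb R^{d\times\lceil\log_2N\rceil},\qquad|\mu_i|\le N^2,\quad\|W_i\|_{\rm op}\le N^2.$$
Given independent observations $X_1,\dots,X_N$ from $f$, let $\hat f_{n,N}$ maximize the likelihood over this compact model.

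**Theorem 5.1 (Expected error bound)** *If $f\in\mathcal F(\exp,B)$, $d\le N$ and $2\le n\le N$, then*
$$\mathrm E\,d_H^2(f,\hat f_{n,N})\le\frac{Ce^{CB}}n+\frac{C\,nd\log^2N}N.\tag{8}$$
*The choice $n=\max\{2,\lceil\sqrt{N/d}/\log N\rceil\}$, which does not use $B$, gives risk at most $Ce^{CB}\sqrt{d/N}\,\log N$.*

**Proof:** See Appendix A.

Up to logarithms, (8) is the balance between model size and sample size proposed in [17]. Here it holds in finite samples, without a residual term or an identifiability assumption. The theorem concerns the global maximizer. We do not claim that EM finds it.

## 6 Discussion

Gaussian mixtures satisfy a dimension-free theorem of Barron's type. They are nevertheless much less economical than exponentiated networks. The target in Theorem 4.2(a) is represented exactly by about $B$ units, yet it needs $e^{cB}$ Gaussians. For other output functions, the loss can reach the exponent of $n$.

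Several points remain open. The dependence on $B$ and on $n$ in (6) is shown to be sharp separately, and we have no joint lower bound $e^{cB}/n$. We do not know whether the exponent in Theorem 4.4(a) is optimal. The powers of $\log n$ in parts (b) and (c) of that theorem differ. Unbounded hidden units, such as the ReLU, are not covered.

## A Proof of Main Theorems

### A.1 Proof of Theorem 4.3

In this proof, $M$ denotes constants that may depend on $\Psi$, $B$ and the fixed parameters of the argument. They never depend on $d$, $n$ or the network.

**The left inequality.** Assume $\rho(AB)>0$ and fix $0<\theta<\rho(AB)/(AB)$. The function $F(p)=\Psi(ABp)$ extends holomorphically to a neighborhood of the region bounded by
$$\Gamma=\{z:\operatorname{dist}(z,[-1,1])=\theta\}.$$
For $z\in\Gamma$, let $v$ be the complex number of modulus one pointing from the nearest point of $[-1,1]$ to $z$. For all $s\in[-1,1]$ we have $\operatorname{Re}\bar v(z-s)\ge\theta$ and $|z-s|\le\theta+2$. With $\xi(z)=\bar v\theta/(\theta+2)^2$, it follows that
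$$|1-\xi(z)(z-s)|^2\le1-\frac{\theta^2}{(\theta+2)^2}=:\lambda^2.\tag{9}$$

Expand the Cauchy kernel as a geometric series. This gives $F=\sum_{k\ge0}P_k$ on $[-1,1]$, where
$$P_k(p)=\operatorname{Re}\frac1{2\pi i}\oint_\Gamma F(z)\,\xi(z)\big(1-\xi(z)(z-p)\big)^k\,dz .$$
The expression in parentheses is affine in $p$. It is the combination of its values at $p=\pm1$ with weights $(1\pm p)/2$. By (9), the Bernstein coefficients of $P_k$ of degree $k$ are therefore bounded in modulus by $M_0\lambda^k$, for a constant $M_0$.

Let $4\eta=\min_{[-1,1]}F$, and choose $k_0$ so that $S=\sum_{k>k_0}M_0\lambda^k\le\eta$. Then
$$F=\eta+P_*+\sum_{k>k_0}(P_k+M_0\lambda^k),\qquad P_*=\sum_{k\le k_0}P_k-S-\eta\ge\eta .$$
By Bernstein's theorem [3], a polynomial that is strictly positive on $[-1,1]$ has nonnegative Bernstein coefficients of some degree. This applies to the fixed polynomial $P_*$. The $k$th term of the series has coefficients in $[0,2M_0\lambda^k]$.

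Truncate the series at $k=T$. Corollary 3.1 and Lemma 3.4 give
$$\inf_{g\in\mathcal G_n}D(f\|g)\le M\Big(\lambda^T+n^{-1/2}\sum_{k=0}^T(\Lambda\lambda)^k\Big)^2.\tag{10}$$
For $T=\lfloor\log n/(4\log\Lambda)\rfloor$, this is at most $M\big(n^{-c\theta^2/(\theta+2)^2}+n^{-1/2}\big)$. The left inequality in (7) follows. If $\rho(AB)\ge CB$, we can choose $\theta$ so that $\Lambda\lambda<1$. Taking $T=\lceil\log n\rceil$ in (10) then gives $M/n$.

**The right inequality.** Suppose that the error in (3) is $O(n^{-a})$, with $0<a\le1$. Fix $|t_0|\le B/2$. We show that $\Psi$ is holomorphic in a disc of radius $cB\sqrt a$ about $t_0$.

*Step 1: a radial target.* For even $d$, put $R=|x|^2/d$. If $\omega\sim N(0,I/d)$, then $e^{-R/2}=\mathrm E\cos\langle\omega,x\rangle$ and $\mathrm E(1+|\omega|)\le2$. Hence
$$u=t_0+\tfrac B8\big(e^{-R/2}-e^{-1/2}\big)\in\mathcal U_B .$$
Now write $\Psi(u)=F(R)$. The function $F$ does not depend on $d$, and it is bounded above and away from zero on $[0,\infty)$. The target is $f=F(R)\gamma/Z_d$. Under $f$, the variable $R$ has density $Fp_d/Z_d$, where $p_d$ is the density of $\chi^2_d/d$.

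*Step 2: removing thin components.* Take $n=\lfloor e^{c_0d/2}\rfloor$ and $g\in\mathcal G_n$ with $d_H^2(f,g)\le Mn^{-a}$. By Lemmas 3.5 and 3.6(i), the thin components have total weight at most $Me^{-cad}$. Let $G_d$ be $Z_d$ times the density of $R$ under the remaining part of $g$. By Lemma 3.6(ii),
$$\int|Fp_d-G_d|\le Me^{-cad},\qquad|\hat G_d(\xi)|\le M\Big(1+\frac{\xi^2}{4d^2}\Big)^{-d/8},\tag{11}$$
where $\hat G_d$ is the Fourier transform.

*Step 3: holomorphic approximants.* Restrict the Fourier inversion integral for $G_d$ to $|\xi|\le d$. For large $d$, this changes $G_d$ uniformly by at most $Me^{-cd}$, and it produces an entire function $\tilde G_d$. On this range of $\xi$, the second bound in (11) is at most $Me^{-\xi^2/(40d)}$. Thus
$$|\tilde G_d(z)|\le M\sqrt d\,e^{10d(\operatorname{Im}z)^2}.$$
We also have $p_d(z)=p_d(1)z^{-1}\exp\{\frac d2(\log z-z+1)\}$ and $p_d(1)\ge c\sqrt d$. Consequently,
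$$|p_d(z)|\ge c\sqrt d\,e^{-d|z-1|^2/2}\qquad\text{for }|z-1|\le\tfrac12 .$$
Put $F_d=\tilde G_d/p_d$. For a universal $c_1>0$ and any $\delta\le1/2$, we obtain
$$\sup_{|z-1|\le\delta}|F_d(z)|\le Me^{11d\delta^2},\qquad\int_{1-\delta}^{1+\delta}|F-F_d|\le Me^{d\delta^2/2-c_1ad}.\tag{12}$$

*Step 4: convergence off the real axis.* Choose $\delta=\kappa\sqrt a$, where $\kappa\le1/2$ is universal and $11\kappa^2\le c_1/12$. Let $H_d(z)=\int_1^zF_d$. By (12), the difference $H_{d+2}-H_d$ is bounded by $Me^{c_1ad/12}$ on the disc $|z-1|\le\delta$. On the real diameter it is bounded by $Me^{-c_1ad/2}$.

In either half-disc, the diameter has harmonic measure at least $1/3$ at points with $|z-1|\le\delta/2$. Subharmonicity of $\log|H_{d+2}-H_d|$ therefore gives
$$|H_{d+2}(z)-H_d(z)|\le Me^{-c_1ad/12}\qquad\text{for }|z-1|\le\delta/2 .$$
So $H_d$ converges uniformly on this smaller disc. The limit is holomorphic, and by (12) it is a primitive of $F$ on the real diameter. Hence $F$ extends holomorphically to $|z-1|<\delta/2$.

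Finally,
$$\Psi(t)=F\Big(-2\log\big(e^{-1/2}+8(t-t_0)/B\big)\Big)$$
extends holomorphically to $|t-t_0|<cB\delta$. Thus $\rho(B/2)\ge cB\sqrt a$, as required. □

### A.2 Proof of Theorem 4.2

**(a)** Take $d=\lfloor B\rfloor$ and $u=\sum_i\operatorname{sign}(x_i)$. Then $f$ is a product of $d$ copies of a fixed non-Gaussian density $f_1$.

The affinity $\int\sqrt{f_1\phi_\sigma(\cdot-\mu)}$ is continuous in $(\mu,\log\sigma)$, is less than one, and tends to zero at infinity. Its supremum $b$ is therefore less than one. The conditional laws of a Gaussian are Gaussian. Integrating one coordinate at a time thus gives $\int\sqrt{f\varphi}\le b^d$ for every Gaussian density $\varphi$ on $\mathbb R^d$. For $g=\sum_iw_i\varphi_i$ we conclude that
$$\int\sqrt{fg}\le b^d\sum_i\sqrt{w_i}\le b^d\sqrt n .$$
This is at most $1/2$ when $n\le b^{-2d}/4$.

**(b)** We compare metric entropies, as in the lower bounds for networks in [10]. For $k\in\{1,2\}^d$ put $\omega_k=2\sqrt d\,k$. The functions $\sin\langle\omega_k,x\rangle$ have mean zero under $\gamma$, and their Gram matrix has entries
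$$\tfrac12\big(e^{-|\omega_k-\omega_l|^2/2}-e^{-|\omega_k+\omega_l|^2/2}\big).$$
These differ from the entries of $I/2$ by at most $e^{-2d}/2$. The smallest eigenvalue is therefore at least $1/4$.

For a sign vector $\epsilon$ define
$$u_\epsilon=\frac1{5d\,2^d}\sum_k\epsilon_k\sin\langle\omega_k,x\rangle\in\mathcal U_1,\qquad f_\epsilon\propto e^{u_\epsilon}\gamma .$$
Since $|u_\epsilon|\le1$, we have $d_H^2(f_\epsilon,f_{\epsilon'})\ge c\operatorname{Var}_\gamma(u_\epsilon-u_{\epsilon'})$. For large $d$, the Varshamov-Gilbert bound gives $\exp(c2^d)$ of these densities whose pairwise squared distances are at least $\Delta=c/(d^22^d)$.

Suppose that $n\le2^d$ and that each of them is within squared distance $c'\Delta$ of $\mathcal G_n$, for a small constant $c'$. Put $L=8^d$. By Lemma 3.5, deleting the $L$-extreme components and renormalizing changes each approximant by at most $C(4^{-d}+c'\Delta)$ in $L_1$.

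Round the remaining parameters to precision $L^{-C}$. This costs at most a further $1/L$ in $L_1$ and leaves at most $\exp(Cnd^3)$ possible mixtures. For large $d$, different targets must have different rounded approximants. Hence $2^d\le Cnd^3$.

The least sufficiently large $d$ that violates this inequality has $\Delta\ge c/(n\log^5n)$. This proves (b).

**(c)** Let $t=d^{-1/2}\sum_ix_i$ and $u=1\{|t|\le1\}$. The target gives the slab $\{|t|\le1\}$ probability greater than $0.85$.

Under a Gaussian with diagonal covariance $\Sigma$, the variance of $t$ is $\operatorname{tr}\Sigma/d$. If this is at least $0.81$, the slab has probability less than $0.74$. Otherwise, Markov's inequality shows that the Gaussian gives probability at least $0.1$ to a ball of radius $\sqrt{0.9d}$. Such a ball has $\gamma$-measure at most $e^{-cd}$. Lemma 3.5 now yields
$$0.85-d_H(f,g)\le0.74+20\big(e\,n\,e^{-cd}+d_H^2(f,g)\big),$$
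and the claim follows. □

### A.3 Proof of Theorem 4.4

Put $T=\lfloor\log n/(4\log\Lambda)\rfloor$. We may assume $T\ge1$, since $g=\gamma$ handles bounded $n$ in (a) and (b). Let $\bar s$ be the average of $T$ independent signs with mean $p$.

**(a)** The polynomial $P(p)=\mathrm E\max\{AB\bar s,\eta/2\}$ has Bernstein coefficients in $[\eta/2,AB]$. At $p=h(x)/(AB)$, Hoeffding's inequality gives
$$0\le P(p)-h(x)\le2AB\exp\big(-T\eta^2/(8A^2B^2)\big).$$
By Corollary 3.1, $P(p)-\eta/2\in ABn^{1/4}\mathcal C_T$. Apply Lemma 3.4 with $\eta/2$ in place of $\eta$.

**(b)** Use $P(p)=\mathrm E\max\{AB\bar s,0\}$. Then $|P(p)-h|\le AB/\sqrt T$. Corollary 3.1 and Lemma 3.1 give a sum of $n$ atoms within $CB(T^{-1/2}+n^{-1/4})$ of $h$ in $L_2(\gamma)$, and hence in $L_1(\gamma)$. Normalization at most doubles the $L_1$ error.

**(c)** For even $d$, work on $\mathbb R\times\mathbb R^d$ with $R=|x|^2/d$, and set
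$$h(x_0,x)=\big(e^{-R/2}-e^{-1/2}\big)^2+b_d1\{x_0>0\}.$$
Here $b_d\in[0,2]$ is chosen so that $\int h\gamma=1$. The cosine representation in A.1 gives $e^{-R/2}\in\mathcal U_2$ and $e^{-R}\in\mathcal U_{1+\sqrt2}$. Thus $h\in\mathcal U_8$ and $0\le h\le3$.

Let $S=\sqrt d\,(R-1)$, and consider the finite measures $d\cdot\mathbb P_f(x_0<0,\ S\in\cdot)$. Their densities with respect to the law of $S$ under $\gamma$ are bounded by $s^2/8$, and they converge locally uniformly to $s^2/(8e)$. Under $\gamma$, the variable $S$ tends to $N(0,2)$ and has bounded fourth moments. These measures therefore converge weakly to
$$\nu(ds)=\frac{s^2}{8e}\,\phi_{\sqrt2}(s)\,ds .$$

Suppose that $d\cdot d_1(f,g)\to0$ along a sequence of even $d$, where $g$ has at most $e^{c_0d/2}$ components. Classify each component as thin or not by its conditional covariance of $x$ given $x_0$. Apply Lemma 3.6(i) for each value of $x_0$, and then Lemma 3.5. The thin components have total weight $o(1/d)$.

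Apply Lemma 3.6(ii) conditionally to the other components. It follows that $\nu$ is a weak limit of measures $\pi_d*\beta_d$, where $\pi_d\ge0$ and $\beta_d$ is the law of $(\chi^2_{d/2}-d/2)/(4\sqrt d)$.

Since $\beta_d\to N(0,1/16)$, the measures $\pi_d$ are tight and have bounded mass. Hence $\nu=\pi*N(0,1/16)$ for a nonzero positive measure $\pi$. Such a convolution has a continuous, strictly positive density. The density of $\nu$ vanishes at zero, which is a contradiction.

Thus $d_1(f,g)\ge c/d$ for all large even $d$ and all $g\in\mathcal G_n$ with $n\le e^{c_0d/2}$. Take $d$ of order $\log n$. □

### A.4 Proof of Theorem 5.1

**Approximation within the model.** Let $g$ be the mixture from Theorem 4.1. Its components that violate the parameter bounds are $N^2$-extreme. Since $f\le e^{2B}\gamma$ and $n\le N$, Lemma 3.5 bounds their total weight by $Ce^{CB}/n$.

Let $g'$ be the unnormalized remainder. By Lemma 3.4 it satisfies $g'\ge ce^{-CB}\gamma$, so
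$$\int f\log\frac g{g'}\le\sup\frac f{g'}\int(g-g')\le\frac{Ce^{CB}}n.$$
Normalizing $g'$ can only increase it. Therefore $\inf_{g\in\mathcal G_{n,N}}D(f\|g)\le Ce^{CB}/n$.

**A finite family of majorants.** Round the entries of $\mu$ and $W$ to multiples of $N^{-C}$, and put $\zeta=N^{-4}$. The original and rounded precision matrices $P,P'$ are both at least $I$. For a large enough $C$ they satisfy
$$(x-\mu)^TP(x-\mu)\ge(1-\zeta)(x-\mu')^TP'(x-\mu')-\zeta,\qquad\det P\le(1+\zeta)^d\det P'.$$
Each component is thus at most $1+Cd\zeta$ times the Gaussian density with mean $\mu'$ and precision $(1-\zeta)P'$.

Round the weights up to multiples of $N^{-3}$. We obtain a finite set $\mathcal V$ of functions with integrals at most $1+CN^{-2}$, such that every member of $\mathcal G_{n,N}$ lies below one of them. Its size satisfies $\log|\mathcal V|\le Cnd\log^2N$.

**The likelihood bound.** This step is the standard affinity argument; compare [2] and [16]. Put $a(v)=\int\sqrt{vf}$, and choose $\hat v\in\mathcal V$ above $\hat f_{n,N}$. For each fixed $v$, the variable $a(v)^{-N}\prod_i\sqrt{v(X_i)/f(X_i)}$ has mean one. Summing over $v$ and applying Jensen's inequality gives
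$$\mathrm E\Big[-N\log a(\hat v)+\frac12\sum_i\log\frac{\hat v(X_i)}{f(X_i)}\Big]\le\log|\mathcal V| .$$
By the definition of the estimator, the sum has expectation at least $-ND(f\|g)$ for every $g\in\mathcal G_{n,N}$. Also,
$$-\log a(\hat v)\ge1-a(\hat v)\ge\tfrac12d_H^2(f,\hat f_{n,N})-C/N .$$
Combining these bounds,
$$\mathrm E\,d_H^2(f,\hat f_{n,N})\le\inf_{g\in\mathcal G_{n,N}}D(f\|g)+\frac{2\log|\mathcal V|+C}N,$$
which proves (8). The last claim follows by substitution when $\sqrt{d/N}\log N\le1$, and from $d_H^2\le2$ otherwise. □
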